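\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}{\mathcal{E}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\regret}{\textsc{Regret}}

\title{Beating $T^{2/3}$ in Oracle-Efficient Transductive Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an oracle-efficient algorithm with regret $K^{3/7}T^{4/7}\,\mathrm{polylog}(NT)$ for the transductive adversarial contextual bandit problem. Here an arbitrary sequence of $T$ contexts is known in advance, an oblivious adversary assigns losses to $K$ actions, and the learner competes with $N$ policies that it can reach only through an offline optimization oracle. The best previous dependence on the horizon, which dates from 2016, is $T^{2/3}$. Our main tool is a reduction of the problem to itself. A perturbed leader, run on coarse loss estimates, decides which actions are worth considering, and smaller copies of the algorithm choose among them. Up to logarithmic factors, a problem of size $T$ then costs as much as $k$ problems of size $T/k^2$. The result holds more generally for contextual semi-bandits, and applies to infinite policy classes and to switching regret.
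\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner repeatedly sees a context, selects an action, and learns the loss of that action alone. Its aim is to do nearly as well as the best of $N$ policies. With $K$ actions and $T$ rounds, Exp4 \citep{auer} has regret $O(\sqrt{KT\log N})$ on arbitrary data, but it stores a weight for each policy. A more realistic algorithm touches the policy class only through an \emph{optimization oracle}, which finds the best policy on a given data set.

An oracle does not suffice for efficient online learning in general \citep{hk}, so some side information is needed. In the \emph{transductive} setting the contexts are arbitrary but are disclosed beforehand. If their order is known and all losses are observed, an oracle gives $\sqrt T$ regret \citep{cbs}. Bandit feedback has proved much harder. \citet{sks} and \citet{rs} obtained regret of order $T^{3/4}$, and the former asked whether this can be improved efficiently. \citet{slks} reached $O((KT)^{2/3}(\log N)^{1/3})$ for a known context sequence and an oblivious adversary. To our knowledge the exponent $2/3$ has not been improved since. In this paper we lower it to $4/7$, in the same model.

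\paragraph{Overview of results.}
The earlier algorithms use one sequence of importance-weighted loss estimates for all of their decisions. We use such estimates only to make coarse decisions, and delegate the fine ones.

Section~\ref{sec:reduction} contains the general reduction. Given an \emph{explorer} that estimates cumulative losses to within $\epsilon$, it turns a learner with regret $F$ on problems of size $T/k^2$ into a learner for problems of size $T$. Up to logarithmic factors, the regret is the explorer's cost plus $k(F+\epsilon)$. Simply cutting the horizon into pieces would give $k^2F$. Since $k(T/k^2)^\alpha\ll T^\alpha$ whenever $\alpha>1/2$, the reduction can be iterated, and the final exponent is determined by the explorer.

In Section~\ref{sec:explorer} we build an explorer whose accuracy and cost are both of order $T^{4/7}$. Section~\ref{sec:main} combines the two and proves our main result. For contextual semi-bandits in which an action selects at most $m$ of $K$ coordinates, the regret is
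\[
mK^{3/7}T^{4/7}\,\mathrm{polylog}(NT).
\]
Contextual bandits are the case $m=1$. We do not reach the rate $\sqrt T$ of Exp4. Also, unlike the $T^{3/4}$ bound of \citet{sks}, ours needs the order of the contexts and an oblivious adversary.

\paragraph{Other related work.}
Much more is known when the contexts are i.i.d. If the losses are too, $\sqrt T$ regret is attainable with an oracle \citep{dudik,agarwal}. For adversarial losses, \citet{bhss} obtained $O(T^{2/3}(K\log N)^{1/3})$, \citet{buzaglo} obtained a $T^{2/3}$ rate without access to the context distribution, and \citet{bh} recently obtained $\sqrt T$ up to logarithms. The last analysis averages over a fresh random context in each round, so it does not cover a fixed sequence. For known sequences, \citet{wu} shows that polynomially many oracle calls can force $\Omega(\sqrt{T\log N})$ mistakes even on realizable, fully observed data.

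Several of our ingredients are borrowed. Perturbed leaders come from \citet{kv}, and perturbation by fake samples with Laplace losses from \citet{sks}. Placing noise on future rounds and withdrawing it over time is random playout \citep{cbs}. Our Lemma~\ref{lem:playout} is a variant of the sparse-noise playouts of \citet{slks} and \citet{bhss}. The explorer also uses implicit exploration \citep{kocak,neu}, and a bonus for rarely played actions in the spirit of \citet{auer} and \citet{agarwal}. Restricting attention to where the good hypotheses disagree is an idea from active learning \citep{cal}, and restarting on dyadic intervals is standard for adaptive regret \citep{daniely}. What is new is the reduction, and in particular the way it pays for its restarts.

\section{Transductive Learning with Oracles}\label{sec:model}

Actions are vectors in $\{0,1\}^K$ with at most $m$ ones, where $1\le m\le K$, and $\Pi$ is a class of at most $N$ maps from contexts to actions. Before play, the learner is told $N$ and the contexts $x^1,\ldots,x^T$, and the adversary secretly fixes $\ell^1,\ldots,\ell^T\in[0,1]^K$. In round $t$ the learner plays an action $a^t$, incurs $\dotp{a^t}{\ell^t}$, and sees $\ell^t(j)$ for each $j$ with $a^t(j)=1$. We study
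\[
\regret=\E\Big[\sum_t\dotp{a^t}{\ell^t}\Big]-\min_{\pi\in\Pi}\sum_t\dotp{\pi(x^t)}{\ell^t}.
\]

A \emph{pair} is an element $w=(t,j)$ of $[T]\times[K]$. We write $\pi(w)$ for the $j$th coordinate of $\pi(x^t)$, and say that $\pi$ \emph{uses} $w$ if $\pi(w)=1$. For a vector $c$ indexed by pairs, let $c(\pi)=\sum_wc(w)\pi(w)$. We regard $\ell^t$ as such a vector, supported on the pairs of round $t$.

\begin{defn}[Optimization oracle]
Given $c\in\mathbb{R}^{[T]\times[K]}$, the oracle returns a policy $M(c)$ that minimizes $c(\pi)$ over $\Pi$. Ties are broken deterministically.
\end{defn}

This is the oracle of \citet{sks}, applied to the samples $(x^t,c(t,\cdot))$. As in that work, we allow real arithmetic and exact sampling. One call also minimizes $c$ over any nonempty subclass defined by prescribing $\pi(w)$ on some pairs: add $\pm(1+\|c\|_1)$ to $c$ on those pairs. Our recursion runs over subclasses of this kind. A set of policies \emph{contests} a pair if some of them use it and some do not.

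\begin{defn}[Instance]
An \emph{instance} consists of a set of rounds and a nonempty subclass defined by prescribing some pairs. For reals $0<\tau\le n$, it is an \emph{$(n,\tau)$-instance} if the subclass contests at most $n$ pairs in those rounds, and each of its policies uses at most $\tau$ of these pairs.
\end{defn}

The original problem is a $(KT,mT)$-instance. A learner for an instance always plays the action of some policy in the subclass, and competes with the subclass on the given rounds. Uncontested pairs do not affect its regret, so within an instance we ignore them and ``pair'' means contested pair. Following any one policy has regret at most $\tau$. Throughout, with $T$ the original horizon,
\[
H=\lceil\log_2T\rceil+3,\qquad \Lambda=\ln(eNT^3),\qquad P=24H^{5/2}\sqrt\Lambda .
\]

\section{A Reduction to Smaller Instances}\label{sec:reduction}

Fix an $(n,\tau)$-instance and renumber its rounds $1,\ldots,T'$. The reduction relies on loss estimates that are pessimistic for all policies at once and nearly unbiased for the best one.

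\begin{defn}[Explorer]\label{def:explorer}
In each round an \emph{explorer} either plays an action $a^t$ and sees the feedback ($\chi^t=0$), or passes and sees nothing ($\chi^t=1$). It then outputs a vector $\hat\ell^t$ supported on round $t$. It has \emph{accuracy} $\epsilon$ and \emph{cost} $C$ if, for every fixed loss sequence:
\begin{enumerate}
\item[(E1)] $|\hat\ell^t(\pi)-\hat\ell^t(\pi')|\le\epsilon$ for all $t,\pi,\pi'$.
\item[(E2)] $\Delta=\max_{\pi,\,u\le v}\sum_{t=u}^v\big(\chi^t\ell^t(\pi)-\hat\ell^t(\pi)\big)$ satisfies $\E[(\Delta-\epsilon)_+]\le\epsilon/T$.
\item[(E3)] $\E\big[\sum_{t:\chi^t=0}\dotp{a^t}{\ell^t}+\sum_t\hat\ell^t(\pi)\big]\le\sum_t\ell^t(\pi)+C$ for every $\pi$.
\end{enumerate}
\end{defn}

Suppose that we have such an explorer. Let $k\ge\sqrt\Lambda$ and $n'=\tau/k^2$, and suppose that we also have a \emph{base learner} with regret at most $F$ on every $(n',n')$-instance, where $F\ge m$. Put
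\[
\gamma=8H(F+\epsilon),\qquad \Gamma=H\gamma .
\]

\paragraph{The perturbed leader.}
Make the rounds the first $T'$ leaves of a complete binary tree with $H$ layers. A \emph{block} is a node with at least one round below it. It \emph{starts} at the first such round and \emph{ends} at the last. For every block $B$ and every pair $w$ in its rounds, draw an independent variable $Z^B(w)$. With probability $\min\{1,1/n'\}$ it has the Laplace density $e^{-|z|/\Gamma}/(2\Gamma)$, and otherwise it is zero. Nonzero variables are called \emph{spikes}. They are drawn once, before play. The \emph{scores} before and after round $t$ are
\[
X^t=\sum_{s<t}\hat\ell^s+\sum_{B\text{ starts after }t}Z^B,\qquad X^t_+=X^t+\hat\ell^t,
\]
and $X^0_+=\sum_BZ^B$. Under a score $X$, the \emph{gap} of $\pi$ is $X(\pi)-\min_{\pi'}X(\pi')$. We write $g^t$ and $g^t_+$ for the gaps under $X^t$ and $X^t_+$. A policy is \emph{close} if its gap is at most $\Gamma$. A pair is \emph{open} if the close policies contest it.

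\paragraph{Alarms.}
We pass from $X^{t-1}_+$ to $X^t$ by removing the spikes of the blocks that start at $t$. Ancestors go before descendants, and the spikes of a block are removed one at a time, in a fixed order of the pairs. When a spike $z$ is removed from a pair $w$, leaving the score $X$, let
\[
G=\min_{\pi:\pi(w)=1}X(\pi)-\min_{\pi:\pi(w)=0}X(\pi).
\]
The removal raises an \emph{alarm} if $|G|\le|z|+\Gamma$.

\paragraph{Epochs.}
A block that starts at $u$ is \emph{light} if, under $X^u$, at most $n'$ of its pairs are open and no remaining spike lies on one of these open pairs. To begin an \emph{epoch} $\Ep$ at round $u$, take the highest light block that starts at $u$, or the leaf $u$ if there is none. Call it $B_\Ep$. Let $\Pi_\Ep$ consist of the policies of the instance that agree with the close policies of $X^u$ on every pair of $B_\Ep$ that is not open. It contains all of those close policies. If $B_\Ep$ is light, then $(B_\Ep,\Pi_\Ep)$ is an $(n',n')$-instance.

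An epoch must be abandoned when a policy outside $\Pi_\Ep$ approaches the lead. We consider $H$ thresholds for this, called \emph{levels}, each with its own partition of the rounds into epochs. Level $i\in[H]$ has an \emph{intrusion} at round $t$ if $g^t_+(\pi)\le i\gamma$ for some $\pi\notin\Pi_\Ep$, where $\Ep$ is its current epoch. Algorithm~\ref{alg:reduction} tracks all of the levels and plays according to a random one.

\begin{algorithm}[t]
\caption{Localization by a perturbed leader.}\label{alg:reduction}
\begin{algorithmic}
\STATE {\bfseries Input:} an $(n,\tau)$-instance, an explorer, a base learner, and $k,F,\epsilon$.
\STATE Draw the spikes. Draw a level $\iota\in[H]$ with $\Pr[\iota=i]=\nu_i:=2^{-i}/(1-2^{-H})$.
\FOR{each round $t$}
\STATE Pass from $X^{t-1}_+$ to $X^t$. If an alarm is raised, end the epochs of all levels at round $t-1$.
\STATE Begin an epoch $\Ep$ on each level that has none. If level $\iota$ begins one, start a fresh copy of the base learner on $(B_\Ep,\Pi_\Ep)$. If $B_\Ep$ is not light, use any policy of $\Pi_\Ep$ in place of the copy.
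\STATE Ask the copy for an action. If the explorer passes, play that action and give the feedback to the copy. Otherwise play the explorer's action and report zero losses to the copy.
\STATE Receive $\hat\ell^t$ from the explorer. For each level $i$ with an intrusion, end the epochs of levels $i,\ldots,H$ at round $t$. Also end every epoch whose block ends at $t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Reduction]\label{thm:reduction}
Under the assumptions above, Algorithm~\ref{alg:reduction} satisfies
\[
\regret\le C+kP\,(F+\epsilon).
\]
\end{theorem}

Each epoch costs about $F+\epsilon$, and there may be many more than $k$ epochs. The proof shows that the events which create them also pay for them. The perturbation costs roughly $k\Gamma$ at the outset. Since the spikes are symmetric, removing one raises the minimum score in expectation, and this refunds $\Omega(\Gamma)$ per alarm. A block that is not light is likely to raise an alarm, so such blocks are paid for too. Finally, a policy that intrudes on level $i-1$ has gained on the leader, and level $i$ admitted it in time to collect $\gamma/2$ of that gain. The weights $\nu_i$ balance this surplus against the cost of the intrusion. The proof is in Appendix~\ref{app:reduction}.

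\section{Exploration with Semi-Bandit Feedback}\label{sec:explorer}

Sampling every pair at a uniform rate $\mu$ costs about $\mu T$ and has accuracy about $\sqrt{T/\mu}$, which only gives $T^{2/3}$. To do better, we spend the uniform samples on training an auxiliary learner that earns a bonus for playing rarely observed pairs. Its regret is too large for us to follow it in every round, but we can afford to follow it in a fraction $\rho$ of the rounds. The bonus then ensures that good policies are observed often.

Let $n_t\le1/(4\mu)$ be the number of pairs in round $t$, and let $\mathbf 1_w$ be the indicator vector of a pair $w$. A \emph{playout} is a sequence of independent vectors $Y^1,\ldots,Y^{T'}$. The vector $Y^t$ takes each of the $2n_t$ values $\pm\mathbf 1_w/\mu$, for $w$ in round $t$, with probability $\mu$, and is zero otherwise.

\begin{algorithm}[t]
\caption{An explorer for an $(n,\tau)$-instance.}\label{alg:explorer}
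\begin{algorithmic}
\STATE {\bfseries Input:} rates $\mu,\rho$. Put $\beta=\rho\mu$ and $r=\lceil\rho/\mu\rceil$.
\FOR{each round $t$}
\STATE For each of $r$ fresh playouts, compute a policy that minimizes $\sum_{s<t}\hat c^s+\sum_{s>t}Y^s$.
\STATE For each pair $w$ of round $t$, let $\hat q(w)$ be the fraction of these policies that use $w$. Put $p(w)=\mu+\rho\hat q(w)$ and $b^t(w)=\mu/p(w)$.
\STATE Do exactly one of the following:
\STATE \quad with probability $\mu$ for each pair $w$ of round $t$, \emph{probe} $w$: follow a policy using $w$, and record $w$;
\STATE \quad with probability $\rho$, follow a uniformly random one of the $r$ policies, and record the pairs it uses;
\STATE \quad with the remaining probability $\theta=1-\mu n_t-\rho$, pass.
\STATE If $w$ was probed, put $\hat c^t=(\ell^t(w)-b^t(w))\mathbf 1_w/\mu$. If nothing was probed, put $\hat c^t=0$.
\STATE For each pair $w$ of round $t$, output
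\[
\hat\ell^t(w)=\chi^t-\frac{\theta\,(1-\ell^t(w))}{p(w)+\beta}\,\mathbf 1[w\text{ was recorded}].
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Explorer]\label{thm:explorer}
Let $0<\mu,\rho\le1/4$ and $\mu\tau\ge\Lambda$. On an $(n,\tau)$-instance with at most $1/(4\mu)$ pairs per round, Algorithm~\ref{alg:explorer} has accuracy and cost
\[
\epsilon=\frac{2m\Lambda}{\rho\mu},\qquad C=2\mu mn+3\rho\sqrt{\tau\Lambda/\mu}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:explorer}. When $n$ and $\tau$ are of order $T$, the rates $\mu=T^{-3/7}$ and $\rho=T^{-1/7}$ make both quantities of order $T^{4/7}$.

\section{The Recursive Algorithm}\label{sec:main}

Let
\[
k=(2P)^7,\qquad D=6400\,m^2kP\Lambda,\qquad R(n,\tau)=(Dn)^{3/7}\tau^{1/7}.
\]
On an $(n,\tau)$-instance, with $R=R(n,\tau)$, the algorithm proceeds as follows. If $R\ge\tau$, it follows a fixed policy. Otherwise it sets
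\[
\mu=\frac{R}{100mn},\qquad \rho=\frac{Dn}{4R^2},\qquad \epsilon=\frac{R}{8kP},\qquad F=R(n',n')+\epsilon,
\]
where $n'=\tau/k^2$. It follows an arbitrary policy in the rounds with more than $1/(4\mu)$ pairs. On the remaining rounds it runs Algorithm~\ref{alg:reduction}, with Algorithm~\ref{alg:explorer} as the explorer and itself as the base learner.

\begin{theorem}[Main result]\label{thm:main}
The recursive algorithm has regret at most $R(n,\tau)$ on every $(n,\tau)$-instance. In particular, for every policy class, every known context sequence and every loss sequence fixed before play,
\[
\regret=O\Big(m\,K^{3/7}\,T^{4/7}\,\log^{15/7}(2NT)\,\log^{60/7}(2T)\Big).
\]
Each round takes $O(KT\log^2(2T))$ oracle calls and $\mathrm{poly}(K,T)$ other operations.
\end{theorem}

The proof, in Appendix~\ref{app:main}, is an induction using Theorems~\ref{thm:reduction} and~\ref{thm:explorer}. We have not tried to optimize the constants or the logarithmic factors, which are large. The bound depends on $\Pi$ only through the number of action sequences it induces, and this has two immediate consequences.

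\begin{example}(Infinite policy classes)
For contextual bandits, a class of Natarajan dimension $d\ge1$ induces $(KT)^{O(d)}$ action sequences on $T$ contexts \citep{hl}. The regret is therefore $K^{3/7}T^{4/7}d^{15/7}\,\mathrm{polylog}(KT)$.
\end{example}

\begin{example}(Switching regret)
There are at most $(TN)^{s+1}$ sequences of policies with at most $s$ switches. Dynamic programming finds the best of them with $O(T^2)$ calls to the oracle for $\Pi$ \citep[Section~5]{sks}. Treating the round as part of the context, we compete with all of them, with regret $mK^{3/7}T^{4/7}(s+1)^{15/7}\,\mathrm{polylog}(NT)$.
\end{example}

\section{Discussion}

We have shown that $T^{2/3}$ is not the limit of oracle-efficient transductive learning with bandit feedback. The best exponent lies between $1/2$ and $4/7$, and we do not know where. The reduction is not the bottleneck. If an efficient explorer had cost $n/\epsilon$, up to logarithms, then the same induction with $k=(2P)^{1/(2\eta)}$ would give the exponent $1/2+\eta$ for every $\eta>0$.

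Our proof uses obliviousness in two places. The estimates must be independent of the spikes, and each copy of the base learner must face a fixed loss sequence. An adversary that reacts to the learner's actions could learn about the spikes, and we make no claim in that case. It would also be interesting to dispense with knowing the order of the contexts, and to reduce the power of $\log N$.

\appendix

\section{Omitted Proofs from Section~\ref{sec:reduction}}\label{app:reduction}

The losses are fixed and the explorer sees only its own feedback. Its whole run is therefore independent of the spikes, of $\iota$, and of the randomness of the copies. The epochs of all levels are determined by that run and the spikes.

Let $A$ be the total number of alarms. Let $Q_i$ and $J_i$ be the numbers of epochs and intrusions on level $i$. Write $\min X$ for $\min_\pi X(\pi)$, and put
\[
\delta^t=\min X^t_+-\min X^t .
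\]
Then $g^t_+(\pi)=g^t(\pi)+\hat\ell^t(\pi)-\delta^t$. Since $\delta^t$ lies between the smallest and largest values of $\hat\ell^t(\cdot)$ over policies, (E1) gives
\begin{equation}\label{eq:step}
|g^t_+(\pi)-g^t(\pi)|\le\epsilon\le\gamma/2 .
\end{equation}

\subsection{Paying for Alarms}

\begin{lemma}[Quiet removals]\label{lem:quiet}
If the removal of a spike raises no alarm, then it changes neither the set of close policies nor their gaps, and its pair is not open before or after the removal.
\end{lemma}
\begin{proof}
Split the policies into two sides according to $\pi(w)$. The minima of the two sides differ by $G+z$ before the removal and by $G$ after it. If $|G|>|z|+\Gamma$, these numbers have the same sign and exceed $\Gamma$ in absolute value. So the same side contains all close policies at both times. The scores on that side, including the minimum, all change by the same amount.
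\end{proof}

\begin{lemma}[Refund]\label{lem:refund}
For every policy $\pi^*$,
\[
\E\Big[\sum_t\delta^t\Big]\le\E\Big[\sum_t\hat\ell^t(\pi^*)\Big]+\sqrt{8H\Lambda}\,k\Gamma-\frac{\Gamma}{2e}\,\E[A].
\]
\end{lemma}
\begin{proof}
By telescoping,
\[
\sum_t\delta^t=\min X^{T'}_+-\min X^0_+-\sum_t\big(\min X^t-\min X^{t-1}_+\big).
\]
No spikes remain at the end, so the first term is at most $\sum_t\hat\ell^t(\pi^*)$.

For the second term, $X^0_+(\pi)$ is a sum of at most $H\tau$ independent variables, each of which is a spike with probability at most $k^2/\tau$. If $0<\lambda\Gamma\le1/2$, a spike satisfies $\E[e^{-\lambda z}]=(1-\lambda^2\Gamma^2)^{-1}\le1+2\lambda^2\Gamma^2$. Hence $\E[e^{-\lambda X^0_+(\pi)}]\le\exp(2\lambda^2\Gamma^2Hk^2)$. Summing over policies and using Jensen's inequality,
\[
\E[-\min X^0_+]\le\Lambda/\lambda+2\lambda\Gamma^2Hk^2 .
\]
The choice $\lambda\Gamma=\sqrt{\Lambda/(2H)}/k\le1/2$ gives $\sqrt{8H\Lambda}\,k\Gamma$.

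The last sum is the total increase of the minimum over all removals. Fix $B$ and $w$. Condition on the explorer's run, on all the other variables, and on the event that $z=Z^B(w)$ is a spike. This fixes $G$ and leaves $z$ Laplace distributed. The removal increases the minimum by $\min\{0,G\}-\min\{0,G+z\}$. This equals $(-z-G)_+$ if $G\ge0$, and $(z+G)_+-z$ if $G<0$. In both cases its expectation is $\frac\Gamma2e^{-|G|/\Gamma}$. The probability of an alarm is $\Pr[|z|\ge|G|-\Gamma]\le e\cdot e^{-|G|/\Gamma}$. So the expected increase is at least $\Gamma/(2e)$ times the probability of an alarm. Now sum over $B$ and $w$.
\end{proof}

\subsection{Bounding the Number of Epochs}

\begin{lemma}[Heavy blocks]\label{lem:heavy}
The expected number of blocks that are not light is at most $(2H+2)\,\E[A]$.
\end{lemma}
\begin{proof}
Let $A_B$ be the event that removing the spikes of $B$ raises an alarm, so that $\sum_B\Pr[A_B]\le\E[A]$. Suppose that a spike of $B$ lies on a pair that is open just before, or just after, the spikes of $B$ are removed. Then $A_B$ occurs. Indeed, otherwise Lemma~\ref{lem:quiet} shows that the set of open pairs stays constant during these removals and excludes that pair.

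At most $HA$ blocks start at a round $u$ for which the passage from $X^{u-1}_+$ to $X^u$ raises an alarm. For any other block $B$, the set of open pairs is constant during that passage. If such a block is not light, one of the following events occurs.
\begin{enumerate}
\item[(a)] Just after the spikes of $B$ are removed, more than $n'$ pairs of $B$ are open.
\item[(b)] Just before they are removed, some open pair of $B$ carries a remaining spike.
\end{enumerate}
We bound the unconditional probabilities of these two events.

The score in (a) is independent of $Z^B$. Any fixed set of more than $n'$ pairs of $B$ carries a spike of $B$ with probability at least $1-1/e$. Hence $\Pr[\text{(a)}]\le2\Pr[A_B]$.

At the time of (b), the variables that remain on a pair $w$ of $B$ are $Z^B(w)$ and those of the descendants of $B$ containing $w$. There are at most $H$ of them, they are i.i.d., and the score depends only on their sum. Condition on the explorer's run, on the variables of pairs outside $B$, and on the unordered multiset of remaining variables of each pair of $B$. This determines whether (b) occurs and, if so, the first pair $w$ that witnesses it. By exchangeability, $Z^B(w)\ne0$ with conditional probability at least $1/H$. Hence $\Pr[\text{(b)}]\le H\Pr[A_B]$. Summing over blocks completes the proof.
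\end{proof}

\begin{lemma}[Epochs]\label{lem:epochs}
For every level $i$, $\ \E[Q_i]\le1+4H\,\E[A]+H\sum_{h\le i}\E[J_h]$.
\end{lemma}
\begin{proof}
Call the boundary between rounds $t$ and $t+1$ a \emph{break} if an alarm is raised there, or if some level $h\le i$ has an intrusion at $t$. There are at most $A+\sum_{h\le i}J_h$ breaks, and each lies between two rounds of at most $H$ blocks.

Let $B$ be a light block with no break between two of its rounds, and let $\Ep$ be the level-$i$ epoch containing its first round. If $\Ep$ starts before $B$, then $B_\Ep$ is an ancestor of $B$. If they start together, then $B_\Ep$ is $B$ or an ancestor, because it is the highest light block. In both cases $\Ep$ contains all the rounds of $B$.

Now map each boundary between level-$i$ epochs to the lowest common ancestor of the two adjacent rounds. This map is injective, and by the previous paragraph each image either is not light or contains a break. The claim follows from Lemma~\ref{lem:heavy} and $3H+2\le4H$.
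\end{proof}

\subsection{Paying for Intrusions}

Define the \emph{surplus} of an epoch $\Ep$ with rounds $u,\ldots,v$ by
\[
S(\Ep)=\max_{\pi\in\Pi_\Ep}\big(g^u(\pi)-g^v_+(\pi)\big),
\]
and let $S_i$ be the total surplus of the epochs on level $i$.

\begin{lemma}[One epoch]\label{lem:one}
Let $\Ep$ be a level-$i$ epoch with rounds $u,\ldots,v$. Every policy with $g^t(\pi)\le i\gamma$ for some $t\in[u,v]$ belongs to $\Pi_\Ep$. Moreover, $S(\Ep)\ge0$ and
\[
\min_{\pi\in\Pi_\Ep}\sum_{t=u}^v\hat\ell^t(\pi)=\sum_{t=u}^v\delta^t-S(\Ep).
\]
\end{lemma}
\begin{proof}
Suppose that $g^t(\pi)\le i\gamma\le\Gamma$. If $t=u$, then $\pi$ is close under $X^u$, so $\pi\in\Pi_\Ep$. If $t>u$, the epoch did not end at $t-1$. So no alarm precedes round $t$, and $g^{t-1}_+(\pi)=g^t(\pi)$ by Lemma~\ref{lem:quiet}. Level $i$ had no intrusion at $t-1$, so again $\pi\in\Pi_\Ep$.

By \eqref{eq:step}, a minimizer $\pi$ of $X^v_+$ has $g^v(\pi)\le\gamma$. It therefore belongs to $\Pi_\Ep$, and so $S(\Ep)\ge0$.

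Next, let $u<t\le v$. Then $B_\Ep$ has more than one round, so it is light. The blocks that start at $t$ are descendants of $B_\Ep$, and their spikes were present in $X^u$. By lightness these spikes lie on pairs that were not open under $X^u$, where all policies of $\Pi_\Ep$ agree. Their removal thus changes the scores of all policies of $\Pi_\Ep$ by the same amount. A minimizer of $X^t$ belongs to $\Pi_\Ep$, and by Lemma~\ref{lem:quiet} it also minimizes $X^{t-1}_+$. Hence $g^t(\pi)=g^{t-1}_+(\pi)$ for every $\pi\in\Pi_\Ep$, whether close or not. For such $\pi$, the identities $\hat\ell^t(\pi)=\delta^t+g^t_+(\pi)-g^t(\pi)$ telescope to
\[
\sum_{t=u}^v\hat\ell^t(\pi)=\sum_{t=u}^v\delta^t+g^v_+(\pi)-g^u(\pi).
\]
Minimizing over $\Pi_\Ep$ gives the last claim.
\end{proof}

\begin{lemma}[Surplus]\label{lem:surplus}
For $2\le i\le H$, $\ S_i\ge\frac\gamma2J_{i-1}$.
\end{lemma}
\begin{proof}
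We first check, by induction over time, that the epochs of level $i$ refine those of level $i-1$. If both levels begin an epoch at the same round, they choose the same block $B$. An alarm or intrusion that ends the epoch of level $i-1$ also ends the current epoch of level $i$. Otherwise the epoch of level $i-1$ lasts to the end of $B$. Blocks that start strictly inside $B$ are descendants of $B$, so an epoch of level $i$ ends there too.

Now let $\Ep$ be an epoch of level $i-1$, with rounds $u,\ldots,v$, that ends with an intrusion on level $i-1$ by a policy $\pi$. Since $\pi\notin\Pi_\Ep$,
\[
g^u(\pi)>\Gamma\ge i\gamma,\qquad g^v_+(\pi)\le(i-1)\gamma .
\]
Let $\Ep_1,\ldots,\Ep_l$ be the level-$i$ epochs that partition $\Ep$, where $\Ep_h$ has rounds $u_h,\ldots,v_h$. Let $s$ be the largest index with $g^{u_s}(\pi)>(i-\frac12)\gamma$. It exists because $u_1=u$.

No alarm is raised between two rounds of $\Ep$. So for $s\le h<l$, Lemma~\ref{lem:quiet} gives
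\[
g^{v_h}_+(\pi)=g^{u_{h+1}}(\pi)\le(i-\tfrac12)\gamma .
\]
The same upper bound holds for $g^{v_l}_+(\pi)$. By \eqref{eq:step}, $g^{v_h}(\pi)\le i\gamma$ for all $h\ge s$, so $\pi\in\Pi_{\Ep_h}$ by Lemma~\ref{lem:one}. Therefore
\[
\sum_{h=s}^lS(\Ep_h)\ge\sum_{h=s}^l\big(g^{u_h}(\pi)-g^{v_h}_+(\pi)\big)=g^{u_s}(\pi)-g^v_+(\pi)\ge\gamma/2 .
\]
Distinct intrusions on level $i-1$ end distinct epochs, and all surpluses are nonnegative. The claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}

Put $\kappa=F+\epsilon$, so that $\gamma=8H\kappa$. Let $L$ be the algorithm's loss in the rounds where the explorer passes. Condition on the explorer's run, on the spikes, and on $\iota=i$. In an epoch $\Ep$, the copy faces the fixed losses $\chi^t\ell^t$ and receives correct feedback for them. Extend these losses by zeros to the end of $B_\Ep$. The expected loss of the copy is then at most
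\[
F+\min_{\pi\in\Pi_\Ep}\sum_{t\in\Ep}\chi^t\ell^t(\pi)\le F+\Delta+\min_{\pi\in\Pi_\Ep}\sum_{t\in\Ep}\hat\ell^t(\pi).
\]
This also holds when $B_\Ep$ is not light, since then $\Ep$ has one round and $F\ge m$. We sum over the $Q_i\le T$ epochs, apply Lemma~\ref{lem:one} and (E2), and average:
\[
\E[L]\le\E\Big[\sum_t\delta^t\Big]+\sum_{i=1}^H\nu_i\,\E[\kappa Q_i-S_i]+\epsilon .
\]
Since $\nu_h=2\nu_{h+1}$ and $2\nu_HJ_H\le4\cdot2^{-H}T\le1$,
\[
\sum_{i=1}^H\nu_i\sum_{h\le i}J_h\le2\sum_{h=1}^H\nu_hJ_h\le1+4\sum_{i=2}^H\nu_iJ_{i-1}.
\]
Lemmas~\ref{lem:epochs} and~\ref{lem:surplus} now give
\[
\sum_{i=1}^H\nu_i\,\E[\kappa Q_i-S_i]\le(H+1)\kappa+4H\kappa\,\E[A]+\Big(4H\kappa-\frac\gamma2\Big)\sum_{i=2}^H\nu_i\,\E[J_{i-1}].
\]
The last term is zero. As $H\ge3$, we have $4H\kappa\le8H^2\kappa/(2e)=\Gamma/(2e)$, so Lemma~\ref{lem:refund} absorbs the term in $\E[A]$. For every $\pi^*$ we obtain
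\[
\E[L]\le\E\Big[\sum_t\hat\ell^t(\pi^*)\Big]+8\sqrt8\,H^{5/2}\sqrt\Lambda\,k\kappa+(H+2)\kappa\le\E\Big[\sum_t\hat\ell^t(\pi^*)\Big]+kP\kappa .
\]
Adding the explorer's loss and applying (E3) proves the theorem. \qed

\section{Omitted Proofs from Section~\ref{sec:explorer}}\label{app:explorer}

Let $c^t=\ell^t-b^t$, whose entries lie in $[-1,1]$. For $w$ in round $t$, let $q^t(w)$ be the expectation of $\hat q(w)$ given the earlier rounds. We write $\E_t$ for expectation given the earlier rounds and the $r$ policies of round $t$. Note that $\E_t[\hat c^t]=c^t$.

\subsection{The Auxiliary Learner}

\begin{lemma}[Playout]\label{lem:playout}
For every policy $\pi^*$, $\ \E\big[\sum_t\big(\dotp{q^t}{c^t}-c^t(\pi^*)\big)\big]\le3\sqrt{\tau\Lambda/\mu}$.
\end{lemma}
\begin{proof}
Let $Y$ be a playout independent of the run, and put $\Psi_t=\E_Y\big[\min\big(\sum_{s\le t}\hat c^s+\sum_{s>t}Y^s\big)\big]$. Fix $V=\sum_{s<t}\hat c^s+\sum_{s>t}Y^s$, and let $\pi$ be the minimizer that the oracle returns for $V$. For $w$ in round $t$, the function
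\[
f_w(z)=\min(V+z\mathbf 1_w)-\min V-z\pi(w)
\]
is concave and nonpositive. Hence $f_w(z)\ge f_w(1/\mu)+f_w(-1/\mu)$ whenever $|z|\le1/\mu$, and
\begin{align*}
\E_t[\min(V+\hat c^t)]&=\min V+c^t(\pi)+\mu\sum_wf_w\big(c^t(w)/\mu\big)\\
&\ge\min V+c^t(\pi)+\mu\sum_w\big(f_w(1/\mu)+f_w(-1/\mu)\big)\\
&=c^t(\pi)+\E_{Y^t}[\min(V+Y^t)].
\end{align*}
Averaging over $Y$ gives $\E_t[\Psi_t]\ge\dotp{q^t}{c^t}+\Psi_{t-1}$. Also $\E[\Psi_{T'}]\le\E[\sum_tc^t(\pi^*)]$. It remains to bound $-\Psi_0$.

For each policy, the variables $Y^t(\pi)$ are independent, centered and bounded by $1/\mu$, and their variances sum to at most $2\tau/\mu$. Since $e^x\le1+x+x^2$ for $x\le1$, the argument of Lemma~\ref{lem:refund} gives $-\Psi_0\le\Lambda/\lambda+2\lambda\tau/\mu$ for $0<\lambda\le\mu$. Take $\lambda=\sqrt{\Lambda\mu/(2\tau)}$, which is at most $\mu$ because $\mu\tau\ge\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explorer}}

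Under $\E_t$, the pair $w$ is recorded with probability $p(w)$, and the explorer passes with probability $\theta$. These events are disjoint. Recall that $\epsilon=2m\Lambda/\beta$.

\paragraph{(E1).} In each round, the entries of $\hat\ell^t$ either all equal $1$ or all lie in $[-1/\beta,0]$. A policy uses at most $m$ of them, so two policies differ by at most $m/\beta\le\epsilon$.

\paragraph{(E2).} Fix $w$ in round $t$, and write $y=1-\ell^t(w)$ and $p=p(w)$. Then
\[
U_w:=\chi^t\ell^t(w)-\hat\ell^t(w)=\frac{\theta y}{p+\beta}\mathbf 1[w\text{ was recorded}]-\chi^ty\le\frac1\beta .
\]
Using $p+\beta\le1$,
\[
\E_t[U_w]=-\frac{\theta y\beta}{p+\beta},\qquad
\E_t[U_w^2]=\frac{\theta^2y^2p}{(p+\beta)^2}+\theta y^2\le\frac{2\theta y}{p+\beta}.
\]
The inequality $e^x\le1+x+x^2$ now gives $\E_t[e^{\beta U_w/2}]\le1$. A policy uses at most $m$ pairs of the round, so by convexity
\[
\E_t\Big[\exp\Big(\frac{\beta}{2m}\big(\chi^t\ell^t(\pi)-\hat\ell^t(\pi)\big)\Big)\Big]\le1 .
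\]
Multiply over the rounds of an interval, and take a union bound over intervals and policies. This gives $\Pr[\Delta>x]\le NT^2e^{-\Lambda x/\epsilon}$. Integrating over $x\ge\epsilon$ gives $\E[(\Delta-\epsilon)_+]\le NT^2e^{-\Lambda}\epsilon/\Lambda\le\epsilon/T$.

\paragraph{(E3).} The explorer's expected loss in round $t$ is at most $\mu n_tm+\rho\,\E[\dotp{q^t}{\ell^t}]$. Since $\beta/p(w)=\rho\,b^t(w)$,
\[
\E_t[\hat\ell^t(w)]=\theta\ell^t(w)+\frac{\theta y\beta}{p+\beta}\le(1-\rho)\ell^t(w)+\rho\,b^t(w)=\ell^t(w)-\rho\,c^t(w).
\]
So the left side of (E3) exceeds $\sum_t\ell^t(\pi)$ by at most
\[
\mu mn+\rho\,\E\Big[\sum_t\big(\dotp{q^t}{c^t}-c^t(\pi)\big)\Big]+\rho\,\E\Big[\sum_t\dotp{q^t}{b^t}\Big].
\]
Lemma~\ref{lem:playout} bounds the middle term by $3\rho\sqrt{\tau\Lambda/\mu}$. For the last term, given the earlier rounds, $W=r\hat q(w)$ is binomial with parameters $r$ and $q^t(w)$. Hence $q^t(w)\,\E[1/(1+W)]\le1/(r+1)$. As $\mu r/\rho\ge1$,
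\[
b^t(w)=\frac{\mu r/\rho}{\mu r/\rho+W}\le\frac{\mu r/\rho}{1+W}.
\]
Thus $\E[q^t(w)b^t(w)]\le\mu/\rho$, and the last term is at most $\mu n\le\mu mn$. \qed

\section{Omitted Proofs from Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

If $R\ge\tau$, a fixed policy has regret at most $R$. Suppose that $R<\tau$. Then $R^7=(Dn)^3\tau>(Dn)^3R$, so
\[
R^2>Dn\ge D\tau>DR,\qquad\text{and hence}\qquad D<R<\tau\le n .
\]
In particular, the recursion stops once $\tau\le D$. Each step divides $\tau$ by $k^2\ge2$, so we may use induction on the depth of the recursion.

\paragraph{The hypotheses.}
The inequalities above give $\mu<1/100$, $\rho<1/4$, and $\mu\tau>R^2/(100mn)>D/(100m)\ge\Lambda$. So Theorem~\ref{thm:explorer} applies to the remaining rounds. The accuracy is
\[
\frac{2m\Lambda}{\rho\mu}=\frac{800m^2\Lambda R}{D}=\frac{R}{8kP}=\epsilon .
\]
Since $R>D$, we have $F\ge\epsilon\ge m$. Also $k\ge\sqrt\Lambda$, and by induction the base learner has regret at most $R(n',n')\le F$. So Theorem~\ref{thm:reduction} applies as well.

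\paragraph{The regret.}
At most $4\mu n$ rounds have more than $1/(4\mu)$ pairs, and they contribute at most $4\mu mn=0.04R$. Using $n^{3/2}\tau^{1/2}=R^{7/2}D^{-3/2}$, the explorer's cost is
\[
C=2\mu mn+3\rho\sqrt{\tau\Lambda/\mu}=0.02R+7.5\sqrt{m\Lambda/D}\;R\le0.12R .
\]
Finally, since $k^{1/7}=2P$ and $\tau\le n$,
\[
kP(F+\epsilon)=kP\,D^{3/7}(\tau/k^2)^{4/7}+2kP\epsilon=\tfrac12D^{3/7}\tau^{4/7}+\tfrac14R\le0.75R .
\]
The three contributions sum to less than $R$, which completes the induction.

For the original problem, $n=KT$ and $\tau=mT$. We have $D=O(m^2P^8\Lambda)=O(m^2H^{20}\Lambda^5)$, so
\[
R(KT,mT)=O\big(mK^{3/7}T^{4/7}H^{60/7}\Lambda^{15/7}\big).
\]

\paragraph{The running time.}
As $D\ge m$, the recursion has depth at most $H$, and one copy is running at each depth. Every subclass is defined by prescribing pairs, so each minimization is one call to $M$. In one round, a copy makes $r\le1/\mu\le KT$ calls for the playouts and at most one for a probe. It makes $O(1)$ calls for each of the at most $HKT$ spikes it removes, and $O(1)$ calls per pair to find the contested and open pairs. To detect an intrusion on a level, it minimizes $X^t_+$ once for each pair prescribed by that level's epoch, with the opposite value imposed on that pair. This is $O(HKT)$ calls per copy and $O(H^2KT)$ calls per round. All other work is polynomial in $K$ and $T$. \qed

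\end{document}
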